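# Uncertainty Propagation over an Infinite Horizon via Mixture Models: Relative Error Bounds for Dissipative Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueiredo, Patane, Lahijanian and Laurenti approximate the distribution of a non-linear stochastic system by a mixture, with a Total Variation (TV) bound that gains a term at every time step. We remove the dependence on time for systems $x_{t+1}=f(x_t)+\sigma\xi_t$ in fixed dimension $d$, with standard Gaussian noise, started in the ball of radius $R$. The map $f$ is time-invariant and measurable, and $\|f(x)\|\le\rho\max\{\|x\|,R\}$ for a fixed $\rho<1$. It need not be a contraction, and mixing may be exponentially slow. For $R/\sigma\ge2$ and $e^{-(R/\sigma)^2}\le\delta\le1/2$, we construct a mixture of
$$O\Big(\big(\tfrac R\sigma\sqrt{\log\tfrac{R}{\sigma\delta}}\big)^d\Big)$$
fixed Gaussians whose weights evolve by one stochastic matrix. At every time $t\ge1$ its TV error is at most $\delta$, and its density has *relative* error at most $\delta$ throughout the ball. For large $R/\sigma$ and small $\delta$, this size is optimal up to a constant among rounding rules chosen independently of $f$. The proof uses a bound for general kernels that contains the original one and, under a covering condition, does not accumulate relative one-step errors.

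## I. Introduction

An autonomous system often runs for far longer than the horizon over which its model has been certified, and the failures that matter most are often very unlikely. Both facts are obstacles to formal uncertainty propagation. An error bound that grows with time eventually says nothing, and an additive bound cannot resolve probabilities smaller than itself. We therefore ask: can one small mixture model follow the distribution of a non-linear stochastic system forever, including its rare events?

Figueiredo et al. [1] propagate a mixture of one-step transition kernels and bound the TV error by a sum of one-step errors. With uniform grids, their bound calls for a number of components that grows like $(T/\delta)^d$ for horizon $T$ and accuracy $\delta$. Finite-state abstractions with density error bounds appear in [2]. Later work treats the Wasserstein distance [3]–[5] and reaches infinite horizons for contractive dynamics [3], [4]. General perturbation theory gives time-uniform bounds of the form one-step error times mixing time [6], [7]. With several attractors, however, the mixing time can be exponential in the inverse noise variance. For finite chains, relative perturbations are known to control invariant distributions [8]–[10] and cumulative rewards [11] without a mixing time. We borrow that point of view, although those results do not bound the distribution at a prescribed time. Finally, Ma, Wu and Yang [12] determine how many components are needed to approximate a single one-dimensional Gaussian mixture. Their problem involves no dynamics.

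Here we split each one-step error into a relative part and a remainder. Only the remainder is summed over time. The relative part is paid for once, and in proportion to the probability of the event, up to a logarithm. We then replace the components of [1] by narrower Gaussians on a lattice, which makes the relative part exponentially small.

Our contributions are: i) a bound that contains the TV bound of [1, Theorem 1] and, for time-invariant systems satisfying a covering condition, also controls rare events; ii) for dissipative systems with Gaussian noise, a mixture with TV and pointwise relative guarantees at all times; iii) a matching lower bound on its size among rounding rules; and iv) the same guarantees, in the same setting, for the unmodified scheme of [1] at polynomial resolution.

## II. Problem Formulation

### A. Notation

All sets and functions are Borel measurable. We write $\mu\psi=\int\psi\,d\mu$ and $a^+=\max\{a,0\}$. The norm on $\mathbb R^d$ is Euclidean, and $\mathcal B_R$ is the closed ball of radius $R$ about the origin. The density of $\mathcal N(0,vI)$ is $\varphi_v$, and $\varphi=\varphi_1$.

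The function $\chi(v)=v\log(e/v)$, with $\chi(0)=0$, maps $[0,1]$ to itself and is increasing and concave. So is its $n$-fold composition $\chi_n$. Since $\chi(v)\ge v$, induction gives $\chi_n(v)\le v\log^n(e/v)$.

### B. System Description

We study
$$x_{t+1}=g(x_t,\xi_t),\qquad x_0\sim\mathbb P_{x_0},\tag{1}$$
on $\mathbb R^d$, with i.i.d. noise independent of $x_0$. The transition kernel $\mathbb T_x$ has density $p(y\mid x)$ and acts on functions by $\mathbb T\psi(x)=\mathbb T_x\psi$. The law of $x_t$ is $\mathbb P_{x_t}$, with density $p_{x_t}$ for $t\ge1$.

Our general bound needs a coarse partition on whose cells the kernel varies by a bounded factor. This partition is used only in the analysis, and it is not refined as the accuracy increases.

**Assumption 1.** There are a partition $\mathcal C_1,\dots,\mathcal C_N$ of $\mathbb R^d$ and distributions $\nu_1,\dots,\nu_N$ such that $\frac12\nu_k\le\mathbb T_x\le2\nu_k$ for $x\in\mathcal C_k$.

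**Example 1.** Let $g(x,\xi)=f(x)+\xi$ with $\|f\|\le R$, and let the logarithm of the noise density be $1/\sigma$-Lipschitz, as for Laplace or Student noise. Cut $\mathcal B_R$ into sets of diameter at most $\sigma\log2$ and take preimages under $f$. Assumption 1 then holds with $N\le C_d(1+R/\sigma)^d$.

For Gaussian noise we use the following condition instead.

**Assumption 2.** We have $g(x,\xi)=f(x)+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$, the initial law is supported in $\mathcal B_R$, and for some $\rho\in(0,1)$,
$$\|f(x)\|\le\rho\max\{\|x\|,R\}\quad\text{for all }x.$$

Every bounded map and every Euclidean contraction satisfies this inequality for suitable $\rho$ and $R$. Inside the ball, $f$ may be discontinuous or expanding and may have many attractors. The assumption remains true when $R$ is enlarged.

### C. Problem Statement

**Definition 1 (Total Variation).** For distributions $\mathbb P,\mathbb Q$, let $\mathrm{TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$.

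**Problem 1.** Given $\delta>0$, generate recursively mixtures $\hat{\mathbb P}_{x_t}$ of bounded size, with densities $\hat p_{x_t}$, such that for **every** $t\ge1$,
$$\mathrm{TV}(\mathbb P_{x_t},\hat{\mathbb P}_{x_t})\le\delta,\tag{2}$$
$$|\hat p_{x_t}(y)-p_{x_t}(y)|\le\delta\,p_{x_t}(y)\quad\text{for all }y\in\mathcal B_R.\tag{3}$$

The problem in [1] asks for (2) over a finite horizon.

*Approach.* Section III states the general bound, solves Problem 1 under Assumption 2, and gives the lower bound. Section IV describes the computation, and Section V discusses examples. All proofs are in Section VI.

## III. Stochastic Approximation Scheme

A *scheme* is a sequence of Markov kernels $\hat{\mathbb T}_t$ with densities $q_t(y\mid x)$. It generates
$$\hat{\mathbb P}_{x_0}=\mathbb P_{x_0},\qquad\hat{\mathbb P}_{x_{t+1}}=\hat{\mathbb P}_{x_t}\hat{\mathbb T}_t.$$
The scheme of [1] picks regions $\mathcal X_t^{(k)}$ with representatives $x_t^{(k)}$ and sets $q_t(y\mid x)=p(y\mid x_t^{(k)})$ for $x\in\mathcal X_t^{(k)}$.

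### A. Total variation and relative bounds

For $\epsilon\ge0$, we measure the part of the one-step error that exceeds the relative tolerance $\epsilon$ by
$$s_t^\epsilon(x)=\max\Big\{\int\big(q_t-(1+\epsilon)p\big)^+dy,\ \int\big((1-\epsilon)p-q_t\big)^+dy\Big\},$$
where both densities are evaluated at $(y\mid x)$. Put $E_t=\sum_{i<t}\hat{\mathbb P}_{x_i}s_i^\epsilon$.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let the time-invariant kernel $\mathbb T$ satisfy Assumption 1, take any scheme, and suppose $\kappa:=C_0N^3\epsilon<1$. For every $t$ and every $\psi:\mathbb R^d\to[0,1]$, with $v=\mathbb P_{x_t}\psi$,*
$$|\hat{\mathbb P}_{x_t}\psi-v|\le\sum_{n\ge1}\kappa^n\chi_n(v)+\frac{E_t}{1-\kappa}.\tag{4}$$
*In particular,*
$$\mathrm{TV}(\mathbb P_{x_t},\hat{\mathbb P}_{x_t})\le\frac{\kappa+E_t}{1-\kappa},\tag{5}$$
*and, if $v>0$ and $\kappa\log(e/v)\le\frac12$,*
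$$|\hat{\mathbb P}_{x_t}\psi-v|\le2\kappa\,v\log(e/v)+2E_t.\tag{6}$$
*For $\epsilon=0$, these bounds hold with $\kappa=0$ and without Assumption 1.*

For the scheme of [1], $s_t^0(x)$ equals their function $s(x,x_t^{(k)})$. Thus (5) with $\epsilon=0$ is their accumulated bound, with each maximum over a region replaced by an average.

A positive $\epsilon$ can remove the accumulation altogether. In Example 1, suppose that $\|f(x)-f(x_t^{(k)})\|\le h\le\sigma$ on each region. Then $\epsilon=2h/\sigma$ gives $E_t=0$, so
$$\sup_t\mathrm{TV}(\mathbb P_{x_t},\hat{\mathbb P}_{x_t})\le C_d(1+R/\sigma)^{3d}\,h/\sigma,$$
even if the regions change at every step.

*Bounds for the Gaussian case.* We use the following type of scheme.

**Definition 2 (Rounding rule).** A rounding rule of size $K$ consists of distributions $\mu_1,\dots,\mu_K$ and functions $w_k:\mathbb R^d\to[0,1]$ that sum to one, all chosen independently of $f$. Applied to $f$, it gives the kernel $x\mapsto\sum_kw_k(f(x))\mu_k$.

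The resulting approximation is $\hat{\mathbb P}_{x_t}=\sum_k\omega_t^{(k)}\mu_k$, where
$$\omega_{t+1}=\omega_tA,\qquad A_{kl}=\int w_l(f(x))\,\mu_k(dx).$$

Our rule depends on constants $c_1,c_2$. Let $\mathcal B$ be the open ball of radius $b=c_1R$ about the origin, and let $\Pi$ be the projection onto $\mathcal B_{\rho b}$. Let $z_1,\dots,z_K$ be the points of $a\mathbb Z^d\cap\mathcal B$, where $a=\sigma\big(c_2\log\frac R{\sigma\delta}\big)^{-1/2}$. Set
$$\mu_k=\mathcal N\big(z_k,\tfrac{\sigma^2}2I\big),\qquad w_k(m)=\frac{e^{-\|z_k-\Pi m\|^2/\sigma^2}}{\sum_le^{-\|z_l-\Pi m\|^2/\sigma^2}}.\tag{7}$$
Half of the noise variance is spent on rounding the mean to the lattice, and the other half stays in the components. This way of splitting a Gaussian is taken from lattice cryptography [13], [14].

**Theorem 2.** *There are $c_1,c_2,c_3,C>0$, depending only on $d$ and $\rho$, with the following property. Let Assumption 2 hold, $R/\sigma\ge2$, and $e^{-(R/\sigma)^2}\le\delta\le\frac12$. Then rule (7) satisfies (2) and (3) for all $t\ge1$, and*
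$$K\le C\Big(\frac R\sigma\sqrt{\log\frac R{\sigma\delta}}\Big)^d.\tag{8}$$
*The same holds if at each time the rule is applied to any map $\hat f_t$ with*
$$\sup_{x\in\mathcal B}\|\hat f_t(x)-f(x)\|\le h:=c_3\,\delta\sigma\,(\sigma/R)^{6d+3}.$$

**Remark 1.** Smaller values of $\delta$ are covered by enlarging $R$ to $\sigma\sqrt{\log(1/\delta)}$. For a fixed system, $O(\log^d(1/\delta))$ components therefore suffice as $\delta\to0$. If the initial law has mass outside $\mathcal B_R$, linearity shows that (2) holds with this mass added to $\delta$.

**Corollary 1.** *Under the hypotheses of Theorem 2, run the scheme of [1] as follows. One region is $\mathbb R^d\setminus\mathcal B$, represented by a point of its boundary. On every other region, $\|f(x)-f(x_t^{(k)})\|\le h$. Then (2) and (3) hold for all $t\ge1$.*

### B. Convergence Analysis

The next theorem shows that no rounding rule converges at a better rate.

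**Theorem 3.** *There are $c,\delta_0,M_0>0$, depending only on $d$ and $\rho$, such that the following hold for $R/\sigma\ge M_0$ and $0<\delta\le\delta_0$.*

*(a) Let $f(x)=\rho x$, and fix any $K$ distributions. If for every deterministic $x_0\in\mathcal B_R$ some mixture of them is $\delta$-close in TV to $\mathbb P_{x_1}$, then*
$$K\ge c\Big(\frac R\sigma\sqrt{\log\frac1\delta}\Big)^d.$$

*(b) If a rounding rule of size $K$ satisfies (2) for all $t\ge1$, and for all $f$ and initial laws allowed by Assumption 2, then*
$$K\ge c\Big(\frac R\sigma\sqrt{\log\frac R{\sigma\delta}}\Big)^d.$$

In the range common to Theorems 2 and 3, (8) is thus the optimal order for rounding rules. If also $\delta\le\sigma/R$, part (a) shows that (8) is optimal in the worst case among all methods whose components do not depend on the initial state. In that regime, relative accuracy at all times costs only a constant factor more components than TV accuracy for one step.

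## IV. Algorithm

For Lipschitz $f$, the tolerance $h$ in Theorem 2 reduces the integrals $A_{kl}$ to Gaussian probabilities of boxes.

**Algorithm 1: Mixture approximation for all time steps**

*Input:* $f,\mathbb P_{x_0},R,\rho,\sigma,\delta$.

1. Form the components $\mu_k$ and the functions $w_k$ of (7).
2. Cover $\mathcal B$ by disjoint boxes $\mathcal X^{(j)}$ on which $f$ stays within $h$ of its value at the center $x^{(j)}$. Add the rest of $\mathbb R^d$ as one more region, with any representative.
3. Set $A_{kl}\leftarrow\sum_j\mu_k(\mathcal X^{(j)})\,w_l(f(x^{(j)}))$.
4. Set $\omega_1^{(l)}\leftarrow\sum_j\mathbb P_{x_0}(\mathcal X^{(j)})\,w_l(f(x^{(j)}))$.
5. For any requested $t\ge1$, return the mixture with weights $\omega_1A^{t-1}$.

Steps 1–4 run once. For Lipschitz constant $L_f$ they use $O((1+L_fR/h)^d)$ boxes, a number polynomial in $L_f$, $R/\sigma$ and $1/\delta$. After that, each time step takes $O(K^2)$ arithmetic operations, and repeated squaring reaches time $t$ in $O(K^3\log t)$ operations. We assume exact arithmetic.

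## V. Analytical Examples

We report no numerical experiments. The constants in our proofs are large, and we claim no numerical advantage over [1] on short horizons.

### A. Tightness of the Bounds

The logarithm in (6) is necessary. Take a system with two cells, where the second is absorbing and the first is retained with probability $1/2$. Let the scheme retain it with probability $(1+\epsilon)/2$. Starting in the first cell, its probability at time $t$ is $v=2^{-t}$. The relative error is $(1+\epsilon)^t-1\ge\epsilon\log_2(1/v)$. We have not optimized the power of $N$ in Theorem 1, which affects only the constant in (8) and the tolerance $h$.

Next, let $M=R/\sigma$ be large and let $f(x)=x/4\pm(R/4)e_1$, with the sign of the first coordinate of $x$. This map satisfies Assumption 2 with $\rho=1/2$. The sign changes with probability at most $e^{-M^2/32}$ per step. A bound of the form one-step error times mixing time therefore needs a one-step TV error of order $e^{-M^2/32}$ or less. Since $f(\mathcal B_R)$ contains a half-ball of radius $R/4$, Lemma 5 shows that attaining this error on $\mathcal B_R$ takes at least $cM^{2d}$ fixed components. For fixed $\delta$, Theorem 2 uses $O((M\sqrt{\log M})^d)$.

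### B. Application to chance constrained certification

For any unsafe set $\mathcal U\subseteq\mathcal B_R$, integrating (3) gives
$$\frac{\hat{\mathbb P}_{x_t}(\mathcal U)}{1+\delta}\le\mathbb P_{x_t}(\mathcal U)\le\frac{\hat{\mathbb P}_{x_t}(\mathcal U)}{1-\delta}\qquad\text{for all }t\ge1.$$
The certificate in [1] adds the TV bound to $\hat{\mathbb P}_{x_t}(\mathcal U)$, so it never falls below that bound. The certificate above has no such floor.

## VI. Proofs

### A. Proof of Theorem 1

In Subsections A and B, $C$ denotes an absolute constant that may change from line to line.

A *source* is a sequence $u=(u_r)_{r\ge0}$ of bounded nonnegative functions. Its *potential* $G=\mathcal Gu$ is defined by $G_0=u_0$ and $G_{r+1}=u_{r+1}+\mathbb TG_r$. Define a new source $Lu$ by $(Lu)_0=0$ and
$$(Lu)_{r+1}(x)=\int|G_r(y)-\mathbb TG_r(x)|\,\mathbb T_x(dy)=2\int\big(\mathbb TG_r(x)-G_r(y)\big)^+\mathbb T_x(dy).$$
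Suprema of potentials are taken over both $r$ and $x$. The following lemma is proved in Subsection B.

**Lemma 1.** *Under Assumption 1, $\sup\mathcal GLu\le V\sup\mathcal Gu$ for every source $u$, where $V=CN^3$.*

Choose $C_0$ so that $C_0N^3\ge e(V+2)$.

*Step 1: a pointwise version of Lemma 1.* We claim that if $G=\mathcal Gu\le1$, then
$$\mathcal GLu\le C_0N^3\chi(G).\tag{9}$$

Fix $\lambda>0$ and put $G^\lambda=\min\{G,\lambda\}$. Since $G^\lambda_{r+1}\ge\mathbb TG^\lambda_r$, this is the potential of a source $u^\lambda$. Wherever $G_{r+1}(x)\le\lambda$,
$$\mathbb TG_r(x)\le G_{r+1}(x)=\mathbb TG_r^\lambda(x)+u^\lambda_{r+1}(x).$$
Together with $G_r\ge G_r^\lambda$, this gives $Lu\le Lu^\lambda+2u^\lambda$ on $\{G\le\lambda\}$.

Let $H^\lambda$ be the potential of $Lu\cdot\mathbf 1\{\lambda/e<G\le\lambda\}$. By Lemma 1, $H^\lambda\le(V+2)\lambda$ everywhere. Hence $H^\lambda\le e(V+2)G$ on $\{\lambda/e<G\le\lambda\}$. Off this set $H^\lambda_{r+1}=\mathbb TH^\lambda_r$, so the last inequality extends to all $(r,x)$ by induction on $r$.

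The source $Lu$ vanishes where $G=0$. Summing over $\lambda=e^{-j}$ therefore gives
$$\mathcal GLu\le e(V+2)\sum_{j\ge0}\min\{e^{-j-1},G\}\le e(V+2)\int_0^\infty\min\{e^{-s},G\}\,ds.$$
The integral equals $\chi(G)$, which proves (9).

*Step 2: telescoping.* Fix $t$ and put $J(u)=\sum_{i=0}^t\hat{\mathbb P}_{x_i}u_{t-i}$. Let $G=\mathcal Gu\le1$. The recursion for $G$ gives
$$J(u)-\mathbb P_{x_0}G_t=\sum_{i<t}\hat{\mathbb P}_{x_i}(\hat{\mathbb T}_i-\mathbb T)G_{t-1-i}.$$
At a point $x$, put $c=\mathbb TG_r(x)\in[0,1]$. Then $(\hat{\mathbb T}_i-\mathbb T)G_r(x)=\int(q_i-p)(G_r-c)\,dy$.

Write $q_i-p=e_0+e_+-e_-$, where $e_\pm$ are the two integrands defining $s_i^\epsilon(x)$ and $|e_0|\le\epsilon p$. The term $e_0$ contributes at most $\epsilon(Lu)_{r+1}(x)$ in absolute value. The contribution of $e_+-e_-$ lies between $-c\int e_+-(1-c)\int e_-$ and $(1-c)\int e_++c\int e_-$, so its absolute value is at most $s_i^\epsilon(x)$. Thus
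$$|J(u)-\mathbb P_{x_0}G_t|\le\epsilon J(Lu)+E_t.\tag{10}$$

*Step 3: iteration.* Take $u^{(0)}=(\psi,0,0,\dots)$. Its potential is $(\mathbb T^r\psi)_r$, and $J(u^{(0)})=\hat{\mathbb P}_{x_t}\psi$. For $\epsilon=0$, inequality (10) already proves the theorem, and it did not use Assumption 1.

In general, put $u^{(n+1)}=Lu^{(n)}/(C_0N^3)$. By (9), $(\mathcal Gu^{(n)})_r\le\chi_n(\mathbb T^r\psi)\le1$. Jensen's inequality and (10) give
$$|\hat{\mathbb P}_{x_t}\psi-v|\le E_t+\kappa J(u^{(1)}),\qquad J(u^{(n)})\le\chi_n(v)+E_t+\kappa J(u^{(n+1)}).$$
Since $J(u^{(n)})\le t+1$ and $\kappa<1$, iteration proves (4). The bounds $\chi_n(v)\le1$ and $\chi_n(v)\le v\log^n(e/v)$ give (5) and (6). ∎

### B. Proof of Lemma 1

We use Nummelin's splitting [15]. Fix $k$, and put $\nu=\nu_k$, $\alpha=\frac12\mathbf 1_{\mathcal C_k}$ and $\mathbb T'_x=\mathbb T_x-\alpha(x)\nu\ge0$. Let $X_0,X_1,\dots$ move by $\mathbb T'$ and be killed at $x$ with probability $\alpha(x)$. Denote its lifetime by $\tau\in\{1,2,\dots,\infty\}$, so that $X_{\tau-1}\in\mathcal C_k$ when $\tau<\infty$.

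For $|z|<1$, with $z^\infty=0$, set
$$F_x(z)=\mathbb E_xz^\tau=z(I-z\mathbb T')^{-1}\alpha(x),\qquad F=\int F_x\,\nu(dx),\qquad D_x=\frac{F_x-F}{1-F}.$$
Because $\mathbb T-\mathbb T'$ has rank one,
$$(I-z\mathbb T)^{-1}\psi(x)=(I-z\mathbb T')^{-1}\psi(x)+\frac{F_x}{1-F}\,\nu(I-z\mathbb T')^{-1}\psi.\tag{11}$$
Taking $\psi=\alpha$ gives
$$z(I-z\mathbb T)^{-1}\alpha(x)=\frac{F_x}{1-F},\qquad D_x=z(\delta_x-\nu)(I-z\mathbb T)^{-1}\alpha,\tag{12}$$
where $\delta_x$ is the point mass at $x$. Write $D_x(z)=\sum_nD_{x,n}z^n$ and $\gamma_n=\int|D_{x,n}|\,\nu(dx)$. The main task is to show that
$$\sum_n\gamma_n\le CN^2.\tag{13}$$

We begin with a combinatorial fact that handles nearly periodic motion.

**Lemma 2.** *For every real $\vartheta$ and every $N$ there is a sign $\varsigma\in\{\pm1\}$ with the following property. Let $(\ell_i)$ be a finite word on $N$ letters such that $\operatorname{dist}((j-i)\vartheta,\mathbb Z)\le\frac1{16N}$ whenever $\ell_i=\ell_j$. Then $\varsigma\sin(2\pi(j-i)\vartheta)\ge0$ whenever $i<j$ and $\ell_i=\ell_j$.*

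*Proof.* By Dirichlet's approximation theorem, $\vartheta=p/q+\varsigma\beta$ with coprime integers $p,q$, where $1\le q\le4N$ and $0\le\beta\le1/(4Nq)$. We show by induction on $n=j-i\ge1$ that $\ell_i=\ell_j$ implies $q\mid n$ and $n\beta\le1/(16N)$. This implies the lemma.

Consider the $n$ positions $i,\dots,j-1$. If a letter occurs there $m\ge1$ times, the induction hypothesis gives $(m-1)q\beta\le1/(16N)$. Summing over the letters,
$$n\beta\le\frac1{16q}+N\beta<\frac1{2q}.$$
If $q\nmid n$, then $\operatorname{dist}(n\vartheta,\mathbb Z)>1/(2q)\ge1/(8N)$, a contradiction. So $q\mid n$, and $n\beta=\operatorname{dist}(n\vartheta,\mathbb Z)\le1/(16N)$. ∎

**Lemma 3.** *For $|z|<1$, we have $\int|D_x(z)|\,\nu(dx)\le228N$.*

*Proof.* We may assume $z=|z|e^{2\pi i\vartheta}\ne0$. Start the killed chain from $\nu$, and put $Y=z^\tau$ and $m=1-\operatorname{Re}F(z)$. Since $|Y|\le1$, we have $\mathbb E|1-Y|^2\le2m$.

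Let $\mathcal F_s$ be the history up to time $s$, and let $W_s=\mathbb E[Y\mid\mathcal F_s]$. For $s<\tau$ we have $W_s=z^sF_{X_s}(z)$, and we let $\ell_s$ be the index of the cell containing $X_s$. Put $c_k=z$, and $c_l=z\int F_y(z)\,\nu_l(dy)$ for $l\ne k$. On $\{s<\tau\}$,
$$\mathbb E\big[|W_{s+1}-W_s|^2\mid\mathcal F_s\big]\ge\tfrac12|z^sc_{\ell_s}-W_s|^2.$$
For $\ell_s=k$ this holds because killing has probability $1/2$. For $\ell_s=l\ne k$ it follows from $\mathbb T'_{X_s}\ge\nu_l/2$ and Jensen's inequality.

Orthogonality of martingale increments and Doob's inequality now give
$$\mathbb E\sum_{s<\tau}|z^sc_{\ell_s}-W_s|^2\le4m,\qquad\mathbb E\sup_s|W_s-1|^2\le8m.$$
Hence $Z=\sup_{s<\tau}|z^sc_{\ell_s}-1|$ satisfies $\mathbb EZ^2\le24m$.

Suppose $Z<1/(8N)$. Then $\tau<\infty$, because $z^s\to0$. Add the letter $\ell_{-1}=k$, for which $z^{-1}c_k=1$. All the numbers $z^sc_{\ell_s}$ with $-1\le s<\tau$ have argument at most $\pi/(16N)$ in absolute value. Dividing two of them with the same letter shows that $(\ell_s)$ satisfies the hypothesis of Lemma 2. Since $\ell_{-1}=\ell_{\tau-1}$, we obtain $\varsigma\operatorname{Im}Y\ge0$, with $\varsigma$ deterministic.

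By the Cauchy–Schwarz and Chebyshev inequalities,
$$\mathbb E|\operatorname{Im}Y|\le|\operatorname{Im}F|+2\,\mathbb E\big[|1-Y|;\,Z\ge\tfrac1{8N}\big]\le|\operatorname{Im}F|+112Nm.$$
It follows that $\mathbb E|1-Y|\le m+\mathbb E|\operatorname{Im}Y|\le114N|1-F|$. Finally, $\int|F_x-F|\,\nu(dx)\le2\,\mathbb E|1-Y|$. ∎

The next lemma passes from values to coefficients. It adapts the Blaschke-product method behind Bernstein inequalities for rational functions and model spaces [16], [17].

**Lemma 4.** *For each $r\in(0,1)$ there is a measure $\lambda$ on the unit circle, of mass at most $CN$, such that for all $x$,*
$$\sum_n|D_{x,n}|r^n\le C+\pi\int|D_x(r\zeta)|\,\lambda(d\zeta).$$

*Proof.* Write $\mathbb T=S+\frac12U\Gamma$, where $\Gamma\psi=(\nu_l\psi)_{l\le N}$ and $Uc=\sum_lc_l\mathbf 1_{\mathcal C_l}$. The kernel $S$ is nonnegative with mass $1/2$. For $|z|<2$, define the $N\times N$ matrix $A(z)=\frac z2\Gamma(I-zS)^{-1}U$ and $\Delta(z)=\det(I-A(z))$. In supremum norms, $\|A(z)\|<1$ for $|z|<1$, and there
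$$(I-z\mathbb T)^{-1}=(I-zS)^{-1}+\tfrac z2(I-zS)^{-1}U(I-A(z))^{-1}\Gamma(I-zS)^{-1}.$$
For $|z|\le3/2$ we have $\|(I-zS)^{-1}\|\le4$ and $\|A(z)\|\le3$. So $\Delta$ and all cofactors of $I-A$ are bounded by $4^N$ on this disc. By (12), $\Delta D_x$ extends analytically to $|z|<2$ and is bounded by $e^{CN}$ for $|z|\le3/2$. Also, $\Delta(0)=1$ and $\Delta$ has no zeros in $|z|<1$.

Let $a_1,\dots,a_J$ be the zeros of $\Delta(rz)$ in $|z|<4/3$, with multiplicity. Then $|a_j|>1$, and Jensen's formula gives $J\le CN$. The function $\Delta_1(z)=\Delta(rz)/\prod_j(z-a_j)$ has no zeros in $|z|<4/3$. It is bounded there by $4^N6^J$, by the maximum principle on $|z|\le3/2$, and $|\Delta_1(0)|\ge(3/4)^J$. Harnack's inequality for $\log(4^N6^J/|\Delta_1|)$ gives $|\Delta_1|\ge e^{-CN}$ for $|z|\le5/4$.

Put $H(z)=D_x(rz)$ and define the finite Blaschke product
$$B(z)=z^{n_0}\prod_j\frac{1-\bar a_jz}{z-a_j}.$$
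Both $1/B$ and $H/B$ are analytic for $1\le|z|\le5/4$, and $|1/B|\le1$ there. On $|z|=5/4$ we have $|1-\bar a_jz|\ge1/4$, so $|H/B|\le e^{CN}(4/5)^{n_0}$. Choose $n_0\le CN$, independent of $x$, to make this at most $1$.

For $|z|=1$, consider
$$\frac1{2\pi i}\oint_{|\zeta|=1}H(\zeta)\,\frac{(1-B(z)/B(\zeta))^2}{(\zeta-z)^2}\,d\zeta.$$
The singularity at $\zeta=z$ is removable. Move the contour slightly outward and expand the square. The first term gives $H'(z)$. The other two can be moved to $|\zeta|=5/4$, where together they contribute at most $60$ in modulus. With $m$ the normalized arc length, this proves
$$|H'(z)|\le60+\int|H(\zeta)|\,\frac{|B(\zeta)-B(z)|^2}{|\zeta-z|^2}\,m(d\zeta).$$

Integrating over $z$ gives $\int|H'|\,dm\le60+\int|H|\,d\lambda$, for a measure $\lambda$ independent of $x$. Write $B=\sum_jB_jz^j$. By Parseval's identity and the argument principle, the mass of $\lambda$ is
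$$\iint\frac{|B(\zeta)-B(z)|^2}{|\zeta-z|^2}\,dm\,dm=\sum_jj|B_j|^2=n_0+J\le CN.$$
Since $H(0)=0$, Hardy's inequality [18] applied to $H'$ gives $\sum_n|H_n|\le\pi\int|H'|\,dm$ for the Taylor coefficients $H_n$ of $H$. This proves the lemma. ∎

Integrate Lemma 4 against $\nu(dx)$, apply Lemma 3, and let $r\uparrow1$. This proves (13).

Now let $G=\mathcal Gu$, and put $G'_r=\sum_{j\le r}(\mathbb T')^ju_{r-j}$ and $\beta_r=\nu G'_r\ge0$. As identities of generating series in $r$, (11) gives
$$G(x)=G'(x)+\frac{F_x}{1-F}\,\beta,\qquad G(x)-\nu G=G'(x)-\beta+D_x\beta.$$
Define a source by $w_0=0$ and $w_{r+1}=\beta_r\alpha$. The first identity and (12) show that $\mathcal Gw=G-G'\le G$. For $x\in\mathcal C_k$, the second identity and $\mathbb T_x\le2\nu$ show that
$$(Lu)_{r+1}(x)\le4\,\nu|G_r-\nu G_r|\le4\Big(2\beta_r+\sum_{n\le r}\gamma_n\beta_{r-n}\Big).$$
Thus $\mathbf 1_{\mathcal C_k}Lu\le8(2w+\gamma*w)$, where $*$ is convolution in $r$. Since $\mathbb T$ is time-invariant, $\mathcal G$ commutes with this convolution. By (13), the potential of $\mathbf 1_{\mathcal C_k}Lu$ is at most $CN^2\sup G$. Summing over $k$ proves Lemma 1. ∎

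### C. Proof of Theorem 2 and Corollary 1

Rescale so that $\sigma=1$, and write $M=R$, so that $b=c_1M$. Constants $C$ now depend on $d$ and $\rho$, but not on $c_1,c_2,c_3$. Take $c_1>1$, and take $c_2$ large enough that $a\le1$. The count $K\le(2b/a+1)^d$ gives (8) once $c_1,c_2$ are fixed.

Put $\Delta=(1-\rho)b$ and $\eta=2^{d/2}e^{-\Delta^2/4}$. Since $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$, the law $\mathcal N(m,I)$ has mass at most $\eta$ outside $\mathcal B$ whenever $\|m\|\le\rho b$.

*Step 1: the one-step error.* Let $\Theta_v(u)=a^d\sum_k\varphi_v(z_k-u)$. Completing the square gives
$$\varphi_{1/2}(z-m)\,\varphi_{1/2}(y-z)=\varphi(y-m)\,\varphi_{1/4}\big(z-\tfrac{m+y}2\big).$$
Hence, for $\|m\|\le\rho b$,
$$\sum_kw_k(m)\,\varphi_{1/2}(y-z_k)=\varphi(y-m)\,\frac{\Theta_{1/4}((m+y)/2)}{\Theta_{1/2}(m)}.$$
By Poisson summation, for $v\ge1/4$ the sum defining $\Theta_v(u)$, extended to all of $a\mathbb Z^d$, equals $1+O(e^{-\pi^2/(2a^2)})$ uniformly in $u$.

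Suppose $v\in\{1/4,1/2\}$ and $\|u\|\le b-\Delta/2$. Then the lattice points outside $\mathcal B$ contribute $O(e^{-\Delta^2/8})$, because $\varphi_v(x)=2^{d/2}\varphi_{2v}(x)e^{-\|x\|^2/(4v)}$. This applies to $u=m$, and to $u=(m+y)/2$ when $y\in\mathcal B$.

Put $\epsilon_1=C(e^{-\pi^2/(2a^2)}+e^{-\Delta^2/8})$, which is less than $1$ for large $c_1,c_2$, and $m_t(x)=\Pi\hat f_t(x)$. We have shown
$$\frac{q_t(y\mid x)}{\varphi(y-m_t(x))}\le1+\epsilon_1\ \text{ for all }y,\qquad\frac{q_t(y\mid x)}{\varphi(y-m_t(x))}\ge1-\epsilon_1\ \text{ for }y\in\mathcal B.\tag{14}$$
Moreover, $\|m_t\|\le\rho b$ everywhere, and $\|m_t-f\|\le h$ on $\mathcal B$.

The scheme in Corollary 1 has these same properties, with $m_t(x)=f(x_t^{(k)})$. We use nothing else about the scheme, so the rest of the proof covers both statements. In particular, for all $t$, we have $\hat{\mathbb P}_{x_t}(\mathbb R^d\setminus\mathcal B)\le2\eta$, and $\hat{\mathbb P}_{x_t}$ has first moment at most $Cb$.

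*Step 2: two crude estimates for the true system.* We have $\mathbb E\|x_{t+1}\|\le\rho\,\mathbb E\|x_t\|+M+\sqrt d$, so $\mathbb E\|x_t\|\le CM$. By Markov's inequality, $\|f(x_t)\|\le CM$ with probability at least $1/2$. Hence there is $C_1=C_1(d,\rho)>0$ such that
$$p_{x_{t+1}}(y)\ge e^{-C_1M^2}\qquad(t\ge0,\ y\in\mathcal B_M).\tag{15}$$
Set $\zeta=\delta e^{-C_1M^2}/100$.

Next, couple two copies of the true system maximally at every step. Put $U=\|x\|+\|x'\|$ and $u_0=2(M+\sqrt d)$. After one step, the expected value of $U$ is at most $\rho U+u_0$. If $U>2u_0/(1-\rho)$, this is at most $U-u_0$. Otherwise the copies meet with probability at least $\beta=e^{-CM^2}$.

Therefore $(U/u_0+2/\beta)\mathbf 1\{x\ne x'\}$ decreases in expectation by at least $1$ per step until the copies meet. For starting laws $\mathbb P_{x_s}$ and $\hat{\mathbb P}_{x_s}$, the expected meeting time is thus at most $Cbe^{CM^2}$. With $T_0=\lceil Cbe^{CM^2}/\zeta\rceil$, Markov's inequality gives
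$$\mathrm{TV}\big(\hat{\mathbb P}_{x_s}\mathbb T^{T_0},\,\mathbb P_{x_{s+T_0}}\big)\le\zeta\quad\text{for all }s.\tag{16}$$
The time $T_0$ is exponentially large, but it will multiply only the tail mass $\eta$.

*Step 3: a truncated kernel.* Let $\mathbb T^\circ_x$ be $\mathcal N(\Pi f(x),I)$ conditioned on $\mathcal B$, with density $p^\circ$. Note that $\Pi f=f$ on $\mathcal B$. For $y,m,m'\in\mathcal B$,
$$|\log\varphi(y-m)-\log\varphi(y-m')|\le2b\|m-m'\|.\tag{17}$$
Cut $\mathcal B_{\rho b}$ into sets of diameter at most $1/(6b)$ and take preimages under $\Pi f$. Within each cell, the densities $p^\circ(\cdot\mid x)$ differ by a factor of at most $e^{2/3}<2$. So $\mathbb T^\circ$ satisfies Assumption 1 with $N\le Cb^{2d}$.

Put $\epsilon=C(\epsilon_1+bh+\eta)$, which Step 4 makes small. By (14) and (17), for $x,y\in\mathcal B$ the ratios of $q_t(y\mid x)$ to $p(y\mid x)$ and to $p^\circ(y\mid x)$ both lie in $[1-\epsilon,1+\epsilon]$. Relative to $\mathbb T^\circ$, it follows that $s_t^\epsilon\le2\eta$ on $\mathcal B$. Since $s_t^\epsilon\le1$ everywhere, $\hat{\mathbb P}_{x_t}s_t^\epsilon\le4\eta$. Also,
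$$\kappa=C_0N^3\epsilon\le Cb^{6d}\big(e^{-\pi^2/(2a^2)}+e^{-\Delta^2/8}+bh\big).$$

*Step 4: choice of constants.* We require
$$T_0\eta\le\zeta,\qquad\kappa\,(C_1M^2+2)\le\delta/16.\tag{18}$$
Since $\delta\ge e^{-M^2}$, we have $\zeta\ge e^{-CM^2}$, while $\Delta=(1-\rho)c_1M$. A large $c_1$ therefore gives the first inequality and controls the middle term of $\kappa$. Next, $e^{-\pi^2/(2a^2)}=(\delta/M)^{\pi^2c_2/2}$, so a large $c_2$ controls the first term. Finally, $b^{6d+1}M^2h=c_1^{6d+1}c_3\delta$, so a small $c_3$ controls the last term. All three choices depend only on $d$ and $\rho$.

*Step 5: proof of (2).* Fix $t\ge0$, and put $s=\max\{0,t-T_0\}$ and $\mathbb P^\circ=\hat{\mathbb P}_{x_s}(\mathbb T^\circ)^{t-s}$. On $\mathcal B$, the kernels $\mathbb T$ and $\mathbb T^\circ$ are $\eta$-close in TV. So the case $\epsilon=0$ of Theorem 1 gives
$$\mathrm{TV}\big(\mathbb P^\circ,\hat{\mathbb P}_{x_s}\mathbb T^{t-s}\big)\le(T_0+2)\eta\le3\zeta.$$
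Using (16) if $s>0$, we obtain $\mathrm{TV}(\mathbb P^\circ,\mathbb P_{x_t})\le4\zeta$.

Now apply Theorem 1 to the kernel $\mathbb T^\circ$, the initial law $\hat{\mathbb P}_{x_s}$, and the scheme from time $s$ to time $t$. The accumulated remainder is at most $4T_0\eta\le4\zeta$. By (5) and (18),
$$\mathrm{TV}(\hat{\mathbb P}_{x_t},\mathbb P_{x_t})\le2\kappa+12\zeta\le\delta.$$

*Step 6: proof of (3).* Fix $y\in\mathcal B_M$ and take $\psi(x)=p(y\mid x)\in[0,1]$. Then $v=\mathbb P_{x_t}\psi=p_{x_{t+1}}(y)$, and (15) gives $\zeta\le\delta v/100$. Thus $v^\circ=\mathbb P^\circ\psi$ lies in $[v/2,2v]$, and $\log(e/v^\circ)\le C_1M^2+2$. Applying (6) in the setting of Step 5 gives
$$|\hat{\mathbb P}_{x_t}\psi-v|\le\delta v/4+12\zeta.$$
In particular, $\hat{\mathbb P}_{x_t}\psi\le2v$. For the last transition, split the integral over $x$ into $\mathcal B$ and its complement:
$$|\hat p_{x_{t+1}}(y)-\hat{\mathbb P}_{x_t}\psi|\le\epsilon\,\hat{\mathbb P}_{x_t}\psi+4\eta\le\delta v/8+4\zeta.$$
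The two errors sum to less than $\delta v$. ∎

### D. Proof of Theorem 3

Again take $\sigma=1$ and $M=R$. The following rank bound is in the spirit of the spectral lower bounds of [12], but it allows arbitrary components.

**Lemma 5.** *Let $0<\theta<1/3$, and suppose $a:=\pi\sqrt{d/\log(1/(3\theta))}\le1$. Let $\Gamma\subset a\mathbb Z^d$ be finite. If each $\mathcal N(m,I)$ with $m\in\Gamma$ is $\theta$-close in TV to a mixture of $\mu_1,\dots,\mu_K$, then $K\ge|\Gamma|$.*

*Proof.* Otherwise the approximating mixtures are linearly dependent. So there are real $c_m$ with $\sum|c_m|=1$ such that $u=\sum_mc_m\varphi(\cdot-m)$ has $\|u\|_{L^1}\le2\theta$. Since $\sum_{j\in a\mathbb Z^d}\varphi(y-j)\le(2/a)^d$ for all $y$,
$$\sum_{j\in a\mathbb Z^d}\Big|\sum_mc_m\varphi_2(j-m)\Big|=\sum_{j\in a\mathbb Z^d}|(u*\varphi)(j)|\le2\theta\,(2/a)^d.\tag{19}$$

We bound the left side from below, one coordinate at a time. With $q=e^{-a^2/4}$, Jacobi's triple product reads
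$$\sum_{i\in\mathbb Z}q^{i^2}z^i=\prod_{n\ge1}(1-q^{2n})(1+q^{2n-1}z)(1+q^{2n-1}z^{-1}).$$
For $0<s<1$, multiplication by $1+sz^{\pm1}$ retains at least a fraction $1-s$ of the $\ell^1$ norm of the coefficients. Hence convolution with the one-dimensional sequence $(\varphi_2(ai))_i$ multiplies $\ell^1$ norms by at least
$$\sum_i(-1)^i\varphi_2(ai)=\frac1a\sum_{l\in\mathbb Z}e^{-(2l+1)^2\pi^2/a^2}\ge\frac2a\,e^{-\pi^2/a^2},$$
where the equality is Poisson summation. The left side of (19) is therefore at least $(2/a)^de^{-d\pi^2/a^2}=3\theta(2/a)^d$, a contradiction. ∎

*Part (a).* The mean $\rho x_0$ ranges over $\mathcal B_{\rho M}$, which contains at least $(\rho M/(a\sqrt d))^d$ points of $a\mathbb Z^d$. Apply Lemma 5 with $\theta=\delta$, taking $\delta_0$ small enough that $a\le1$.

*Part (b).* By (a), it suffices to prove $K\ge c(M\sqrt{\log M})^d$. Assume that $\delta\le1/8$ and that $M$ is large. Put $n=\lfloor M^{1/4}\rfloor$, $\theta=20/n$ and $\mathbb Q_m=\sum_kw_k(m)\mu_k$. Call $m\in\mathcal B_{\rho M}$ *bad* if $\mathrm{TV}(\mathbb Q_m,\mathcal N(m,I))>\theta$.

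Suppose that there are bad points $m_{-n},\dots,m_n$ at mutual distances at least $\sqrt M$. Let $(\mathcal V_i)$ be their Voronoi partition. Then $\mathcal N(m_i,I)$ has mass at most $\eta=2^{d/2}e^{-M/16}$ outside $\mathcal V_i$. We obtain a contradiction by testing the rule on two maps with values in $\{m_i\}$. Both are allowed by Assumption 2.

*First map.* Let $f=m_i$ on $\mathcal V_i$. Under the scheme, the cell index is a Markov chain with matrix $A_{ij}=\mathbb Q_{m_i}(\mathcal V_j)$. Put $T=n^4$. Starting at $m_i$, the guarantee (2) gives $(A^t)_{ii}\ge1-T\eta-\delta\ge3/4$ for $t\le T$. So $\|A^t-I\|_\infty\le1/2$ for these $t$.

The average $\bar A=T^{-1}\sum_{t<T}A^t$ therefore has an inverse of norm at most $2$. Since $(A-I)\bar A=(A^T-I)/T$, we get $\|A-I\|_\infty\le1/T$. Hence $\mathbb Q_{m_i}$ has mass at most $n^{-4}$ outside $\mathcal V_i$.

*Second map.* For $s\in[0,1]$, maximize $\mathbb Q_{m_i}(\mathcal S)-s$ over sets $\mathcal S$ of $\mathcal N(m_i,I)$-measure $s$. By the Neyman–Pearson lemma, the maximum is attained and is a nonnegative concave function of $s$. It exceeds $\theta$ somewhere, so it is at least $\theta/2$ at $s=1/2$. Thus there is a set $\mathcal S_i$ of $\mathcal N(m_i,I)$-measure $1/2$ with $\mathbb Q_{m_i}(\mathcal S_i)\ge(1+\theta)/2$.

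For $|i|<n$, let $f=m_{i+1}$ on $\mathcal V_i\cap\mathcal S_i$ and $f=m_{i-1}$ on $\mathcal V_i\setminus\mathcal S_i$. On $\mathcal V_{\pm n}$, let $f=m_{\pm n}$. Start at $m_0$, and define $I_t$ by $f(x_t)=m_{I_t}$.

For both the system and the scheme, $x_{t+1}\in\mathcal V_{I_t}$ for all $t\le n^2$, except with probability at most $(n^2+1)\max\{\eta,n^{-4}\}=o(1)$. Outside this exceptional event, $I_t$ agrees with a nearest-neighbor walk that starts at $\pm1$ and is absorbed at $\pm n$.

For the system this walk is symmetric, so it is at $n$ at time $n^2$ with probability at most $(n+1)/(2n)\le0.6$. For the scheme it has drift at least $\theta$. It then reaches $-n$ with probability at most $\big(\frac{1-\theta}{1+\theta}\big)^{n-1}\le e^{-20}$, and its mean absorption time is at most $2n/\theta=n^2/10$. So it is at $n$ at time $n^2$ with probability at least $0.89$. The two probabilities of $\mathcal V_n$ at time $n^2+1$ differ by at least $0.29-o(1)>\delta$, which is the required contradiction.

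It follows that the bad points are covered by at most $2n$ balls of radius $\sqrt M$. Take $a$ as in Lemma 5, so that $a^{-2}\ge c\log M$. These balls contain $O(M^{1/4+d/2}a^{-d})=o((M/a)^d)$ points of $a\mathbb Z^d$. Applying Lemma 5 to the remaining lattice points of $\mathcal B_{\rho M}$ gives $K\ge c(M\sqrt{\log M})^d$. ∎

## VII. Conclusion

For time-invariant dissipative systems with additive Gaussian noise, one finite family of Gaussians follows the state distribution at all times, both in TV and in pointwise relative error on $\mathcal B_R$. In the parameter range of Theorems 2 and 3, its size has the optimal order among rounding rules. The size is still exponential in the dimension, and the Gaussian results do not cover time-varying or non-dissipative dynamics, such as the unstable polynomial benchmark of [1]. Natural next steps are i) constants small enough for numerical certification, ii) state-dependent noise covariances, and iii) components adapted to low-dimensional structure in $f$.
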